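# A Size Threshold for Families of DFAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the leading automaton of a family of DFAs (FDFA) must be before it substantially shrinks the progress DFAs, under exact or normalized acceptance. For a Büchi automaton with $n$ states, it is known that $(n+1)^n$ leading states bring the progress DFAs down from $3^{n^2}$ to $2^{O(n\log n)}$ states. We show that almost all of this is needed. There are Büchi automata with at most $n$ states and two letters for which every FDFA with at most $(n/(25\log^2 n))^n$ leading states has a progress DFA with at least $3^{(2/3-o(1))n^2}$ states. With accepting transitions and an unrestricted alphabet, the bound becomes $3^{(1-o(1))n^2}$, which is optimal. The bounds apply in particular to $L_\$$ and to the periodic, syntactic and recurrent FDFAs learned by the algorithm $L^\omega$.

## 1 Introduction

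The algorithm $L^\omega$ of Angluin and Fisman [3] extends $L^*$ [1] to all regular $\omega$-languages. Its output is an FDFA. Given an ultimately periodic word $uv^\omega$, a *leading automaton* reads $u$ and selects a *progress DFA*, which reads $v$. A learner has to write down its output, so the size of this family is a lower bound on the cost of learning.

The first representation of this kind was the language $L_\$=\{u\$v \mid uv^\omega\in L\}$ of Calbrix, Nivat and Podelski [6]. For a Büchi automaton with $n$ states they obtain a DFA with $2^n+2^{2n^2+n}$ states, a bound later improved to $3^{n^2+O(n)}$ [13,16]. The quadratic exponent motivated the study in [3] of three canonical families. These are the periodic FDFA, which corresponds to $L_\$$, the syntactic FDFA, which comes from [17], and the recurrent FDFA. On some languages the last two are factorially smaller than the first. Li, Schewe and Tang [15] added a fourth family, the limit FDFA.

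All four families use the smallest possible leading automaton. Klarlund [12] showed that a larger one can make the whole family exponentially smaller, and for this reason [3] allows $L^\omega$ to start from a given leading automaton. Further separations between kinds of families appear in [4,7].

Angluin, Boker and Fisman [2] showed that, when the leading automaton is chosen freely, the cost of translating Büchi automata into FDFAs is $2^{\Theta(n\log n)}$. Li et al. [16] give two direct constructions, related to work of Breuers, Löding and Olschewski [5]. In the first, the leading automaton stores a set of states, and the progress DFAs have at most $3^{n^2}$ states. In the second, it stores an ordered partition, and the progress DFAs have $2^{O(n\log n)}$ states.

The lower bounds in [2,3,16] are of the form $2^{\Omega(n\log n)}$. Bounds of the form $2^{\Omega(n^2)}$ are known for semigroups recognizing the language [8]. Neither kind tells us what can be gained from a leading automaton of intermediate size, such as $100^n$ or $n^{n/2}$.

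We show that in the worst case essentially nothing is gained. Put
$$\lambda(n)=\left(\frac{n}{25\log^2 n}\right)^{n}=n^{(1-o(1))n}.$$
We construct Büchi automata with at most $n$ states, two letters and one accepting state, for which any leading automaton with at most $\lambda(n)$ states forces a progress DFA with at least $3^{(2/3-o(1))n^2}$ states. For automata with accepting transitions and unrestricted alphabets we determine the exponent asymptotically. The worst-case progress size is $3^{(1-o(1))n^2}$ for every budget of leading states from $2^n$ to $\lambda(n)$, and it falls to $2^{O(n\log n)}$ at $(n+1)^n$.

These results concern the acceptance criteria of [3]. They do not cover the duo-normalized acceptance of [7].

The construction also gives two $n\times n$ Boolean matrices that generate at least $2^{2n^2/3-O(n)}$ products. The best earlier bound that we know of has exponent $n^2/4$ and is due to Kim and Roush [11].

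## 2 Preliminaries

Logarithms are to base 2, and $[i..j]$ denotes $\{i,\dots,j\}$. For a complete deterministic automaton $M$, we write $|M|$ for its number of states and $M(q,x)$ for the state reached from $q$ on $x$. We write $M(x)$ when $q$ is the initial state. All its states are assumed to be reachable.

A *transition-based Büchi automaton* is a nondeterministic automaton in which some transitions are *marked*. It accepts an $\omega$-word if some run on it takes infinitely many marked transitions. An ordinary Büchi automaton (NBA) is the special case in which the marked transitions are those entering an accepting state.

The *profile* $[\![x]\!]$ of a finite word $x$ is a matrix indexed by states. Its entry $(i,j)$ is 0 if there is no path from $i$ to $j$ on $x$. It is 2 if some such path has a marked transition, and 1 otherwise. Profiles multiply by the rule
$$[\![xy]\!](i,k)=\max_j\ [\![x]\!](i,j)\otimes[\![y]\!](j,k),$$
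where $c\otimes c'$ is 0 if either argument is 0, and is $\max(c,c')$ otherwise. A *marked cycle* of a matrix is a closed walk along nonzero entries that uses an entry 2.

An FDFA $(M,\{A_q\})$ consists of a deterministic leading automaton $M$ and a progress DFA $A_q$ for each state $q$ of $M$. It *recognizes* $L$ if, for all words $u$ and nonempty words $v$ with $M(uv)=M(u)$,
$$A_{M(u)}\text{ accepts }v\iff uv^\omega\in L.$$
Such a pair $(u,v)$ is its own normalized factorization in the sense of [3]. Hence an FDFA that accepts exactly the pairs representing words of $L$, under either exact or normalized acceptance, recognizes $L$.

A family $\mathcal S$ of subsets of $V$ *shatters* $U\subseteq V$ if every subset of $U$ equals $S\cap U$ for some $S\in\mathcal S$. The Sauer–Shelah lemma [18,19] states that if $\mathcal S$ shatters no set with more than $d$ elements, then $|\mathcal S|\le\sum_{j\le d}\binom{|V|}{j}$. This sum is at most $(|V|+1)^d$. If $d\le |V|/4$, it is also at most $2^{0.82|V|}$, by the entropy bound on binomial sums.

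## 3 From Büchi Automata to Families of DFAs

**The Two Known Constructions** The following bounds are essentially those of [16]. We include a proof that covers marked transitions, using the reduced split trees of [10].

**Proposition 1.** *The language of a transition-based Büchi automaton with $n$ states is recognized by*

1. *an FDFA with at most $2^n$ leading states and progress DFAs of size at most $3^{n^2}$, and*
2. *an FDFA with at most $(n+1)^n$ leading states and progress DFAs of size at most $(8n+8)^n$.*

*Proof.* The set of states reachable on $u$ and the profile of $v$ determine whether $uv^\omega$ is accepted. This gives the first family.

In the second family, a leading state is a list of disjoint nonempty sets of states, starting from the set of initial states. On a letter, each set is replaced by two children: first its successors by marked transitions, then all its successors. Each state is kept only in the leftmost set containing it, and empty sets are dropped. The lists obtained on an $\omega$-word $w$ form the levels of a tree.

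We claim that $w$ is accepted iff some branch passes through infinitely many first children. Such a branch gives an accepting run by König's lemma.

Conversely, suppose that $w$ is accepted. Call a node *good* if the remaining suffix is accepted from one of its states, and let $y_t$ be the leftmost good node at level $t$. The parent of a good node is good. So an accepting run from a state in $y_t$ continues into a good child of $y_t$, and the nodes $y_t$ form a branch. If from some level on they were all second children, an accepting run starting in one of them would stay on this branch. But a marked transition leads to the first child or further left, a contradiction.

The progress DFA for a list $S$ stores the current list. For each current set, it also stores its ancestor in $S$ and whether a first child occurred on the way. The ancestor map $\varphi$ is nondecreasing, so there are at most $(n+1)^n4^n2^n$ states.

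Suppose that $v$ leads from $S$ back to $S$. At the boundaries between copies of $v$, an infinite branch visits only periodic points of $\varphi$. These are fixed points, since $\varphi$ is nondecreasing. The progress DFA therefore accepts iff a first child has been recorded for some fixed point. ∎

**Register Languages** For the lower bounds we view states as registers, and words as programs that move their contents. We use three kinds of $N\times N$ matrices, each differing from the identity in one entry:

- $\mathit{erase}(i)$ has 0 at $(i,i)$;
- $\mathit{mark}(i)$ has 2 at $(i,i)$;
- $\mathit{copy}(i,j)$, for $i\ne j$, has 1 at $(i,j)$.

Thus copying adds the contents of $i$ to those of $j$.

**Definition 1 (Register Language).** Let $\Gamma$ be a set of $N\times N$ matrices over $\{0,1,2\}$, called *instructions*, that includes all of the above. Suppose each instruction is encoded by a nonempty word. A *program* $x$ is a finite sequence of instructions. We write $[\![x]\!]$ for their product, and also use $x$ for the concatenation of their encodings. We call $L$ an *$N$-register language* if, for every word $u$ and nonempty program $x$,
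$$ux^\omega\in L\iff [\![x]\!]\text{ has a marked cycle}.$$

Our automata consist of a *core* and a separate initial state $\iota$. On every letter, $\iota$ has an unmarked self-loop and a transition to every core state. No transition leads from the core to $\iota$. The language of such an automaton is *prefix-independent*: $uw$ is accepted iff $w$ is. By considering the states at the boundaries between copies of $v$, we see that $uv^\omega$ is accepted iff the profile of $v$ on the core has a marked cycle.

The first example is a full automaton in the sense of Yan [20]. Its core is $[1..n-1]$, and it has one letter for every matrix over $\{0,1,2\}$, with that matrix as its profile on the core. Its language $K_n$ is an $(n-1)$-register language in which every matrix is an instruction.

The second example has only two letters. It uses two cycles of coprime lengths, a device familiar from two-generator transformation monoids [9].

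**Proposition 2.** *For every $n\ge 9$, there is an NBA over $\{a,b\}$, with at most $n$ states and one accepting state, whose language $L_n$ is a prefix-independent $N$-register language with $N\in\{n-7,n-6\}$.*

*Proof.* Choose $N\in\{n-7,n-6\}$ such that $p=N+1$ is not divisible by 3. The core states are $0,1,\dots,N$, three states $c_0,c_1,c_2$, and the accepting state $f$.

The letter $a$ sends $i$ to $i+1$ modulo $p$, and $c_k$ to $c_{k+1}$ with indices modulo 3. It has no transition from $f$. The letter $b$ fixes $1,\dots,N$ and has the further transitions
$$0\to c_0,\quad c_0\to 0,\quad c_1\to c_1,\quad c_1\to 0,\quad c_2\to f,\quad f\to c_2 .$$

The registers are $1,\dots,N$. Let $g=a^e$, where $e>0$, $e\equiv0 \pmod p$ and $e\equiv 2\pmod 3$. The word $gb$ fixes each register without visiting $f$. Under repetitions of $gb$, the set of the other five core states has the successive images
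$$\{0,c_0,c_1,f\},\quad\{0,c_0,f\},\quad\{c_0,f\},\quad\{f\},\quad\emptyset .$$
So $\kappa=(gb)^5$ acts as the identity on the registers, and has no path from any other core state.

Let $b_{i,k}=a^eba^{e'}$, where $e,e'>0$, $e\equiv-i\pmod p$, $e\equiv-k\pmod 3$, and $3p$ divides $e+e'$. This word exchanges $i$ with $c_k$, sends $c_{k+1}$ to both $c_{k+1}$ and $i$, and fixes the other numbered states. It has no path from $c_{k+2}$ or $f$, and none of its paths visits $f$.

Let $b'$ be $b_{0,1}$ with $bb$ in place of $b$. It fixes the registers and takes $c_0$ to itself through $f$. We encode the instructions by
$$
\begin{aligned}
\mathit{erase}(i)&=\kappa\, b_{i,0}\,b_{0,1},\\
\mathit{mark}(i)&=\kappa\, b_{i,0}\,b'\,b_{i,0},\\
\mathit{copy}(i,j)&=\kappa\, b_{i,0}\,b_{j,2}\,b_{j,2}\,b_{i,0}.
\end{aligned}
$$
In the first word, the path from $i$ goes to $c_0$ and dies. In the second, it returns from $c_0$ to $i$ after visiting $f$. In the third, the images of $i$ after $\kappa$ are $\{c_0\},\{c_0,j\},\{c_0,j,c_2\},\{i,j\}$, and those of $j$ are $\{j\},\{c_2\},\{j\},\{j\}$. All other registers are fixed.

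Thus the profile of each word on the core is the required matrix, padded with zero rows and columns. The same then holds for every nonempty program. ∎

**Counting Profiles** A program is *inside* a set $U$ of registers if its matrix agrees with the identity outside $U\times U$. Let $\mu(U)$ be the number of matrices of such programs. For $K_n$ we have $\mu(U)=3^{|U|^2}$.

With only the three basic kinds of instruction, copying from one half of $U$ to the other sets a quarter of the entries freely. We can do better by letting some registers serve as sources and targets at the same time.

**Proposition 3.** *In any register language, let $|U|\ge4$ and $h=\lfloor(|U|-1)/3\rfloor$. Then $\mu(U)\ge3^{6h^2-h}$.*

*Proof.* Choose in $U$ a scratch register $z$, a set $H$ of $h$ further registers, and $2h$ more registers $l_1,\dots,l_{2h}$. For distinct $i,j\neq z$, let $\mathit{link}(i,j,0)$ be the empty program, let $\mathit{link}(i,j,1)=\mathit{copy}(i,j)$, and let
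$$\mathit{link}(i,j,2)=\mathit{erase}(z)\,\mathit{copy}(i,z)\,\mathit{mark}(z)\,\mathit{copy}(z,j)\,\mathit{erase}(z).$$
The matrix of $\mathit{link}(i,j,c)$ has no nonzero entry between $z$ and another register. On the other registers it is the identity with the additional entry $c$ at $(i,j)$.

Consider programs that perform the following round for $t=1,\dots,2h$, with an arbitrary value for each link.

1. Link $l_t$ to every register in $H\cup\{l_1,\dots,l_{t-1}\}$.
2. Erase $l_t$.
3. Link every register of $H$ to $l_t$.

There are $2h^2+\binom{2h}{2}+2h^2=6h^2-h$ links. We show that the value of each link from $i$ to $j$ is the entry $(i,j)$ of the product.

No link enters or leaves $l_t$ before round $t$, and none leaves it after step 1 of that round. So a path from $i\in H$ to $l_t$ must use the link from $i$ to $l_t$, and no other link.

A path starting at $l_t$ must leave it in step 1 of round $t$. It can take a second link only from $H$ to some $l_{t'}$ with $t'\ge t$, where it then stays. So a path from $l_t$ to $j\in H\cup\{l_1,\dots,l_{t-1}\}$ uses exactly the link from $l_t$ to $j$. ∎

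If we use only the values 0 and 1, the products have different zero patterns. Applying this to the letters $a$ and $b$ of Proposition 2 gives the following.

**Corollary 1.** *There are two $n\times n$ Boolean matrices that generate a semigroup with at least $2^{2n^2/3-O(n)}$ elements.*

## 4 Lower Bounds for a Given Leading Automaton

Having many profiles does not by itself force large progress DFAs, as the second family of Proposition 1 shows. That family succeeds because its leading automaton knows an ordering of the states. We show that a slightly smaller leading automaton must lose track of the order of a few registers. We then spread this uncertainty to almost all registers.

Throughout this section, $n$ exceeds a sufficiently large absolute constant, $L$ is an $N$-register language with $n-7\le N<n$, and $(M,\{A_q\})$ recognizes $L$ with $|M|\le\lambda(n)$.

**Rankings and Moves** Let $m=\lfloor n/(12\log^2n)\rfloor$. We call the registers in $[1..m]$ *anchors*, and put $W=[m+1..N]$. As in rank-based complementation [14], we use ranks to certify rejection.

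**Definition 2 (Ranking, Move).** A *ranking* is a map $r:[1..N]\to[0..m]$ with $r(k)=k$ for every anchor $k$. A program $x$ is a *move* from $r$ to $r'$ if the following hold.

- (M1) If $[\![x]\!](i,j)\ge1$ then $r(i)\le r'(j)$, and if $[\![x]\!](i,j)=2$ then $r(i)<r'(j)$.
- (M2) If $r'(j)\ge1$, then $[\![x]\!](i,j)\ge1$ for some $i$ with $r(i)=r'(j)$.

**Lemma 1.**

1. *The empty program is a move from $r$ to $r$. If $x$ is a move from $r$ to $r'$ and $y$ is a move from $r'$ to $r''$, then $xy$ is a move from $r$ to $r''$.*
2. *The matrix of a move from $r$ to $r$ has no marked cycle.*
3. *For all rankings $r,r'$ there is a move from $r$ to $r'$.*

*Proof.* The first claim follows from the multiplication rule. For the second, ranks never decrease along a nonzero entry, and they increase along an entry 2. For the third, erase all of $W$, and then perform $\mathit{copy}(r'(j),j)$ for each $j\in W$ with $r'(j)\ge1$. ∎

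Consider the finite graph whose vertices are the pairs $(q,r)$ of a state of $M$ and a ranking. It has an edge from $(q,r)$ to $(M(q,x),r')$ for every move $x$ from $r$ to $r'$. Fix a strongly connected component $C$ that no edge leaves. By Lemma 1, any two pairs in $C$ are joined by a single edge in each direction, and every ranking occurs in $C$.

Write $r_{\ge k}=\{j\in W\mid r(j)\ge k\}$, and define
$$\mathcal R_q=\{r\mid(q,r)\in C\},\qquad \mathcal S_q=\{r_{\ge k}\mid r\in\mathcal R_q,\ k\in[1..m]\}.$$
If $\mathcal S_q$ shatters $U$, then the state $q$ is consistent with any register of $U$ being ranked above all the others in $U$.

**Finding a Large Shattered Set** A counting argument gives a shattered set of logarithmic size.

**Lemma 2.** *Some $\mathcal S_q$ shatters a set with at least $12\log n$ elements.*

*Proof.* There are $(m+1)^{|W|}$ rankings, and $|W|\ge n-m-7$. So for some $q$,
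$$\log|\mathcal R_q|\ \ge\ |W|\log(m+1)-\log\lambda(n)\ \ge\ n\log\tfrac{25}{12}-(m+7)\log n\ \ge\ n .$$
A ranking $r$ is determined by the $m$ sets $r_{\ge k}$. Hence $|\mathcal S_q|^m\ge2^n$, and so $\log|\mathcal S_q|\ge12\log^2n$. If the largest set shattered by $\mathcal S_q$ has $d$ elements, then $|\mathcal S_q|\le n^d$. Thus $d\ge12\log n$. ∎

To enlarge a shattered set, we copy part of it to the unused registers in every possible way. There are far more ways than $M$ can remember, and this lets us replace that part by a larger one.

**Lemma 3.** *Some $\mathcal S_q$ shatters a set $U\subseteq W$ with $|U|\ge n-n/\log^2n$.*

*Proof.* Choose $q$ and a set $U$ shattered by $\mathcal S_q$ so that $|U|$ is as large as possible. Put $V=W\setminus U$ and $\sigma=\lceil\sqrt{2n\log n}\,\rceil$. Since $m+7+4\sigma\le n/\log^2n$, it suffices to show that $|V|<4\sigma$.

Suppose that $|V|\ge4\sigma$. Choose $U_0\subseteq U$ of size $s=\min(|U|,\sigma)$. Then
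$$|V|\ge4s\qquad\text{and}\qquad s|V|\ge6n\log n\ge6\log|M|.\tag{1}$$
Indeed, if $s=\sigma$, then $s|V|\ge4\sigma^2\ge8n\log n$. Otherwise $s=|U|\ge12\log n$ by Lemma 2, and $|V|\ge|W|-\sigma\ge n/2$.

For a relation $R\subseteq U_0\times V$, let $x_R$ erase $V$ and then perform $\mathit{copy}(i,j)$ for all $(i,j)\in R$. For any ranking $r$, this is a move from $r$ to the ranking $r^R$ that agrees with $r$ outside $V$ and satisfies
$$r^R(j)=\max\bigl(\{0\}\cup\{r(i)\mid(i,j)\in R\}\bigr)\qquad\text{for }j\in V.$$

By the pigeonhole principle, there are a state $q'$ and a set $\mathcal G$ of at least $2^{s|V|}/|M|$ relations such that $M(q,x_R)=q'$ for all $R\in\mathcal G$. Since no edge leaves $C$, we have $r^R\in\mathcal R_{q'}$ whenever $r\in\mathcal R_q$ and $R\in\mathcal G$.

Write $R(i)=\{j\mid(i,j)\in R\}$, and let $\mathcal T=\{R(i)\mid R\in\mathcal G,\ i\in U_0\}$. A relation is determined by its $s$ rows, so $|\mathcal T|^s\ge|\mathcal G|$. By (1),
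$$\log|\mathcal T|\ \ge\ |V|-\frac{\log|M|}{s}\ \ge\ \tfrac56|V|\ >\ 0.82|V| .$$
By the Sauer–Shelah lemma, $\mathcal T$ shatters some $I\subseteq V$ with $|I|>|V|/4\ge s$.

We claim that $\mathcal S_{q'}$ shatters $U'=(U\setminus U_0)\cup I$. Let $P\subseteq U\setminus U_0$ and $J\subseteq I$. Choose $R\in\mathcal G$ and $i\in U_0$ with $R(i)\cap I=J$. Since $U$ is shattered, there are $r\in\mathcal R_q$ and $k\in[1..m]$ with $r_{\ge k}\cap U=P\cup\{i\}$.

Now $i$ is the only register of $U_0$ with rank at least $k$, so $(r^R)_{\ge k}\cap V=R(i)$. It follows that $(r^R)_{\ge k}\cap U'=P\cup J$, which proves the claim. But $|U'|>|U|$, contrary to the choice of $U$. ∎

**Distinguishing Programs** We can now test any single entry of a matrix inside $U$. The progress DFA need only be correct on words that lead back to $q$, so the test must return to $q$ without losing its result. The choice of $C$ guarantees the return, and (M2) preserves the result.

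**Theorem 1.** *Let $n$ be sufficiently large, and let $L$ be an $N$-register language with $n-7\le N<n$. If $(M,\{A_q\})$ recognizes $L$ and $|M|\le\lambda(n)$, then there are a state $q$ and a set $U$ of at least $n-n/\log^2n$ registers such that*
$$|A_q|\ge\mu(U)/|M| .$$

*Proof.* Take $q$ and $U$ from Lemma 3, and a word $u$ with $M(u)=q$. Let $x,x'$ be programs inside $U$ with different matrices and with $M(q,x)=M(q,x')$. It suffices to show that $A_q(x)\ne A_q(x')$.

Without loss of generality, $[\![x]\!](i,j)<[\![x']\!](i,j)$ for some $i,j\in U$. Since $U$ is shattered, some $r\in\mathcal R_q$ gives $i$ a rank $k\ge1$, and gives every other register of $U$ a rank below $k$. Let $t$ be the following program.

1. If $[\![x]\!](i,j)=0$, perform $\mathit{mark}(j)$.
2. Copy $j$ to the anchor $k$.
3. Erase all of $W$.

Then $[\![xt]\!](i,k)\le1$ and $[\![x't]\!](i,k)=2$.

Let $r_0$ be the ranking that is 0 on $W$. The matrix $[\![xt]\!]$ has a diagonal entry 1 at each anchor. Its other nonzero entries have the form $(i',k)$ with $i'\in U$, and $r(i')<k$ unless $i'=i$. Hence $xt$ is a move from $r$ to $r_0$, and $(M(q,xt),r_0)\in C$.

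There is therefore a move $y$ from $r_0$ to $r$ with $M(q,xty)=q$. Since $M(q,x)=M(q,x')$, we also have $M(q,x'ty)=q$.

The program $xty$ is a move from $r$ to $r$. By Lemma 1, $u(xty)^\omega\notin L$.

The anchor $k$ is the only register of rank $k$ in $r_0$, and $r(i)=k$. So (M2) gives $[\![y]\!](k,i)\ge1$. Thus $[\![x'ty]\!](i,i)=2$, and $u(x'ty)^\omega\in L$.

Both periods lead from $q$ back to $q$, so $A_q$ rejects $xty$ and accepts $x'ty$. Hence $A_q(x)\neq A_q(x')$. ∎

**The Languages $L_n$ and $K_n$** In Theorem 1 we have $|U|^2\ge n^2-O(n^2/\log^2n)$ and $\log|M|\le n\log n$. For $L_n$, Propositions 2 and 3 now give the main lower bound.

**Theorem 2.** *The language $L_n$ is accepted by an NBA with at most $n$ states, two letters and one accepting state. Every FDFA that recognizes it with at most $\lambda(n)$ leading states has a progress DFA with at least*
$$3^{\,2n^2/3-O(n^2/\log^2n)}$$
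*states.*

For $K_n$ we use $\mu(U)=3^{|U|^2}$ instead. The result meets the upper bound of Proposition 1.

**Theorem 3.** *For $\ell\ge2^n$, let $P(n,\ell)$ be the least number $k$ with the following property: the language of every transition-based Büchi automaton with $n$ states, over any finite alphabet, is recognized by an FDFA with at most $\ell$ leading states and progress DFAs of size at most $k$. Then*
$$
\begin{aligned}
3^{\,n^2-O(n^2/\log^2n)}\le P(n,\ell)&\le3^{n^2}&&\text{for }2^n\le\ell\le\lambda(n),\\
P(n,\ell)&\le(8n+8)^n&&\text{for }\ell\ge(n+1)^n .
\end{aligned}
$$

For large $n$, Theorem 2 implies that every FDFA recognizing $L_n$ has a component with more than $\lambda(n)$ states. Together with Proposition 1, this determines the constant in the $2^{\Theta(n\log n)}$ bound of [2,16].

**Corollary 2.** *Measure an FDFA by its largest component. The worst-case size of a smallest FDFA recognizing the language of an $n$-state NBA is $n^{(1\pm o(1))n}$, already over two letters.*

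**Consequences for Learning** Since $L_n$ is prefix-independent, its canonical right congruence has a single class. This puts the canonical families within the scope of Theorem 2.

**Corollary 3.** *The minimal DFA for $(L_n)_\$$, and the periodic, syntactic, recurrent and limit FDFAs of $L_n$, each have at least $3^{(2/3-o(1))n^2}$ states. Each of the three versions of $L^\omega$ needs at least that much time on $L_n$, even when started with an arbitrary leading automaton of size at most $\lambda(n)$.*

*Proof.* The four canonical families recognize $L_n$ with one leading state. A DFA for $(L_n)_\$$ gives another such family, whose progress DFA starts in the state reached on $\$$.

The learner $L^\omega$ refines its leading automaton only when two membership queries with the same period receive different answers [3, Algorithm 1]. This never happens for a prefix-independent language. Its output therefore has at most $\lambda(n)$ leading states, and Theorem 2 applies. ∎

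The same argument gives $3^{(1-o(1))n^2}$ for $K_n$.

## 5 Conclusions

The syntactic and recurrent FDFAs can be far smaller than $L_\$$, but they retain its quadratic exponent in the worst case over Büchi automata. Under exact or normalized acceptance, no leading automaton with $n^{(1-\varepsilon)n}$ states removes that exponent, for any fixed $\varepsilon>0$. The known construction by ordered partitions does remove it. Its leading automaton is thus optimal for this purpose, up to a factor $(\log n)^{O(n)}$.

Three questions remain open. The first is whether $\lambda(n)$ can be raised to $n!/2^{O(n)}$. The second is whether the constant $2/3$ is optimal over two letters. The third is whether a similar threshold exists for duo-normalized acceptance [7], where the progress DFAs need to be correct on fewer periods.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
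2. D. Angluin, U. Boker, and D. Fisman. Families of DFAs as acceptors of ω-regular languages. *Log. Methods Comput. Sci.*, 14(1), 2018.
3. D. Angluin and D. Fisman. Learning regular omega languages. In *ALT*, 2014. Journal version in *Theor. Comput. Sci.*, 650:57–72, 2016.
4. L. Bohn, Y. Li, C. Löding, and S. Schewe. Saturation problems for families of automata. In *ICALP*, 2025.
5. S. Breuers, C. Löding, and J. Olschewski. Improved Ramsey-based Büchi complementation. In *FoSSaCS*, 2012.
6. H. Calbrix, M. Nivat, and A. Podelski. Ultimately periodic words of rational ω-languages. In *MFPS*, pages 554–566, 1993.
7. D. Fisman, E. Goldberg, and O. Zimerman. A robust measure on FDFAs following duo-normalized acceptance. arXiv:2310.16022, 2023.
8. L. Fleischer and M. Kufleitner. Operations on weakly recognizing morphisms. In *DCFS*, 2016.
9. M. Holzer and B. König. On deterministic finite automata and syntactic monoid size. *Theor. Comput. Sci.*, 327, 2004.
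10. D. Kähler and T. Wilke. Complementation, disambiguation, and determinization of Büchi automata unified. In *ICALP*, 2008.
11. K. H. Kim and F. W. Roush. Two-generator semigroups of binary relations. *J. Math. Psychol.*, 17, 1978.
12. N. Klarlund. A homomorphism concept for ω-regularity. In *CSL*, pages 471–485, 1994.
13. D. Kuperberg, L. Pinault, and D. Pous. Coinductive algorithms for Büchi automata. In *DLT*, 2019.
14. O. Kupferman and M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.*, 2(3), 2001.
15. Y. Li, S. Schewe, and Q. Tang. A novel family of finite automata for recognizing and learning ω-regular languages. In *ATVA*, 2023.
16. Y. Li, Y.-K. Tsay, A. Turrini, M. Y. Vardi, and L. Zhang. Congruence relations for Büchi automata. In *FM*, 2021.
17. O. Maler and L. Staiger. On syntactic congruences for ω-languages. *Theor. Comput. Sci.*, 183(1):93–112, 1997.
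18. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.
19. S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 41:247–261, 1972.
20. Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. *Log. Methods Comput. Sci.*, 4(1), 2008.
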